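\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\Pim}{P_{\mathrm{Im}}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\corner}[1]{\langle0|#1|0\rangle}

\title{A short proof of the energy landscape theorem\\
for symmetric quantum signal processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

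\begin{document}
\maketitle

\begin{abstract}
The symmetric phase factors that represent a real polynomial $f$ of degree $d$
in quantum signal processing are the minimizers of a non-convex cost function.
Wang, Dong and Lin classified these minimizers. They proved that if
$\norm{f}_\infty=\mathcal O(d^{-1})$, then one of them, the maximal solution,
lies in a ball around a fixed initial guess on which the cost function is
strongly convex. We give a short, self-contained proof of these results with
better constants. Strong convexity comes from two facts: the represented
polynomial is an odd function of the displacement from the initial guess, and
all its partial derivatives in the phases are bounded by one. The maximal
solution is located by one application of the maximum principle. An appendix,
which the main proof does not use, enlarges the ball to the optimal order
$d^{-1/2}$.
\end{abstract}

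\tableofcontents

\section{Introduction}

Fix $d\ge1$ and put $n=\lceil(d+1)/2\rceil$. A \emph{target polynomial} is a
polynomial $f\in\RR[x]$ of degree $d$, with the parity of $d$, such that
$\norm{f}_\infty:=\max_{[-1,1]}\abs{f}<1$. For \emph{phase factors}
$\Phi=(\phi_0,\dots,\phi_d)\in\RR^{d+1}$ and $x\in[-1,1]$, let
\[
U(x,\Phi)=e^{\I\phi_0Z}\,W e^{\I\phi_1Z}\cdots W e^{\I\phi_dZ},\qquad
W=\begin{pmatrix}x&\I\sqrt{1-x^2}\\ \I\sqrt{1-x^2}&x\end{pmatrix},\quad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\]
and let $g(x,\Phi)=\Re\corner{U(x,\Phi)}$ be the real part of the upper-left
entry. Quantum signal processing (QSP) \cite{LC17,GSLW19} asks for $\Phi$ with
$g(\cdot,\Phi)=f$.

A vector $v\in\RR^{d+1}$ is \emph{symmetric} if $v_j=v_{d-j}$ for all $j$. It is
then determined by the \emph{reduced} vector $\wt v=(v_0,\dots,v_{n-1})$. The
method of \cite{DMWL21} looks for symmetric phase factors by minimizing
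\[
F(\wt\Phi)=\frac1n\sum_{k=1}^{n}\bigl(g(x_k,\Phi)-f(x_k)\bigr)^2,
\qquad x_k=\cos\frac{(2k-1)\pi}{4n},
\]
always starting from $\Phi^0=(\frac\pi4,0,\dots,0,\frac\pi4)$. Although $F$ is
not convex, this works well in practice. The main theorem of Wang, Dong and Lin
\cite{WDL22} explains why, for small targets. It says that if
$\norm f_\infty\le\frac{\sqrt3}{20\pi n}$, then the ball
\[
\cB=\Bigl\{\wt\Phi\in\RR^n:\ \norm{\wt\Phi-\wt\Phi^0}_2\le\frac1{20n}\Bigr\}
\]
contains a specific global minimizer, the maximal solution, and the Hessian of
$F$ has its eigenvalues in $[\frac14,\frac{25}4]$ throughout $\cB$. We give a
short proof of this theorem, including the classification of minimizers through
which the maximal solution is defined.

\subsection{Main results}

Statements 1--7 are numbered as in \cite{WDL22}, where $n$ is written $\wt d$.
Let $\cP_d$ be the set of pairs $(P,Q)\in\CC[x]^2$ such that $\deg P\le d$,
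$\deg Q\le d-1$, the parities of $P$ and $Q$ are those of $d$ and $d-1$, and
\begin{equation}\label{eq:normal}
\abs{P(x)}^2+(1-x^2)\abs{Q(x)}^2=1,\qquad x\in[-1,1].
\end{equation}
The left side is the determinant of
\[
M(P,Q)=\begin{pmatrix}P&\I Q\sqrt{1-x^2}\\
\I\overline Q\sqrt{1-x^2}&\overline P\end{pmatrix}.
\]
Let $D_d$ be the set of $\Phi$ with all entries in $[-\frac\pi2,\frac\pi2)$,
except that for even $d$ the middle entry $\phi_{d/2}$ ranges over $[-\pi,\pi)$.
Shifting two phases by $\pi$ does not change $U$, so nothing is lost by taking
symmetric phase factors in $D_d$.

\begin{theorem}[Existence and uniqueness]\label{thm:unique}
Let $(P,Q)\in\cP_d$ with $Q$ real, $\deg P=d$ and $\deg Q=d-1$. For odd $d$,
assume also that $Q$ has a positive leading coefficient. Then exactly one
$\Phi\in D_d$ satisfies $U(\cdot,\Phi)=M(P,Q)$, and this $\Phi$ is symmetric.
\end{theorem}

\begin{definition}[Admissible pairs]
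A pair $(P,Q)\in\cP_d$ is \emph{admissible} for a target $f$ if $P=f+\I\Pim$
with $\Pim$ real, and $Q$ is real of degree $d-1$ with a positive leading
coefficient.
\end{definition}

\begin{corollary}[All global minimizers]\label{cor:bijection}
The relation $U(\cdot,\Phi)=M(P,Q)$ matches the symmetric global minimizers of
$F$ in $D_d$ one-to-one with the admissible pairs if $d$ is odd, and with the
pairs $(P,\pm Q)$, where $(P,Q)$ is admissible, if $d$ is even.
\end{corollary}

The Laurent polynomial $\fF(z)=1-f\bigl(\frac{z+z^{-1}}2\bigr)^2$ has $4d$ roots
in $\CC\setminus\{0\}$. Call a multiset $\{r_1,\dots,r_{2d}\}$ \emph{admissible}
if it is invariant under negation and under conjugation, and
$r_1^{\pm1},\dots,r_{2d}^{\pm1}$ are the roots of $\fF$ with multiplicity.

\begin{theorem}[All admissible pairs]\label{thm:pairs}
For an admissible multiset put $e(z)=z^{-d}\prod_{i=1}^{2d}(z-r_i)$. Then
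$\fF(z)=\alpha\,e(z)e(z^{-1})$ with $\alpha>0$, and the formulas
\begin{equation}\label{eq:pairs}
\Pim(x)=\sqrt\alpha\,\frac{e(z)+e(z^{-1})}2,\qquad
Q(x)=\sqrt\alpha\,\frac{e(z)-e(z^{-1})}{z-z^{-1}},\qquad x=\frac{z+z^{-1}}2,
\end{equation}
define a bijection from admissible multisets to admissible pairs. The roots of
$\fF$ in the open unit disc form an admissible multiset.
\end{theorem}

The \emph{maximal solution} $\Phi^*\in D_d$ is the minimizer that corresponds to
the roots in the unit disc. The next two statements make up the main theorem.

\begin{theorem}[Location of the maximal solution]\label{thm:distance}
For every target polynomial $f$,
\[
\norm{\wt\Phi^*-\wt\Phi^0}_2\le\norm{\Phi^*-\Phi^0}_2
\le\frac{\norm f_\infty}{\sqrt{1-\norm f_\infty^2}}.
\]
\end{theorem}

In \cite{WDL22} the bound is $\frac\pi{\sqrt3}\norm f_\infty$ for
$\norm f_\infty\le\frac12$. In that range the bound above is at most
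$\frac2{\sqrt3}\norm f_\infty$.

\begin{theorem}[Local strong convexity]\label{thm:convex}
Let $\rho=\norm{\wt\Phi-\wt\Phi^0}_2$. The eigenvalues of $\Hess F(\wt\Phi)$ lie
in $[2-\delta,\,4+\delta]$, where
\[
\delta=64\,n^2\rho^2+16\,n^{3/2}\rho\,\norm f_\infty .
\]
In particular, they lie in $[1,5]$ if $\wt\Phi\in\cB$ and
$\norm f_\infty\le n^{-1/2}$.
\end{theorem}

\begin{corollary}[Projected gradient method]\label{cor:gradient}
Suppose $\norm f_\infty\le\frac1{21n}$. Then $\wt\Phi^*\in\cB$. If $\Pi$ is the
Euclidean projection onto $\cB$, the iterates
$\wt\Phi^{\ell+1}=\Pi\bigl(\wt\Phi^\ell-\frac4{25}\nabla F(\wt\Phi^\ell)\bigr)$
satisfy
\[
\norm{\wt\Phi^\ell-\wt\Phi^*}_2\le
\bigl(\tfrac{21}{25}\bigr)^{\ell}\,\norm{\wt\Phi^0-\wt\Phi^*}_2 .
\]
\end{corollary}

The ball and the step size are those of \cite{WDL22}, where the squared error is
bounded by $e^{-\ell/25}$ times its initial value. Since
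$\frac{\sqrt3}{20\pi}<\frac1{21}$, $[1,5]\subset[\frac14,\frac{25}4]$ and
$(\frac{21}{25})^2<e^{-1/25}$, the results of \cite{WDL22} follow with their
original constants.

\subsection{Background and related works}

The proof in \cite{WDL22} removes phase factors from both ends of $U$ at once.
This leads to a recursion for leading coefficients, whose monotonicity gives
upper and lower bounds for $\norm{\wt\Phi-\wt\Phi^0}_2$. The Hessian is then
split into a Gram matrix and a residual matrix. The first is handled by
entrywise estimates and singular value perturbation. The second is handled by
the lower bound just mentioned \cite[Theorem~31]{WDL22} and the
Wielandt--Hoffman inequality. We know of no other proof of the Hessian bound.

Our main contribution is the proof of that bound in Section~\ref{sec:convex}. It
estimates one scalar second derivative at one node, using only oddness and
unitarity. It needs no complementary polynomials, coefficient recursion, series
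expansion or matrix perturbation theory. The closest earlier work is that of
Dong, Lin, Ni and Wang \cite[Section~3.1]{DLNW24}, from which we take the idea
of measuring the displacement $\Psi=\Phi-\Phi^0$ in $\ell^1$. To analyze a
fixed-point iteration, they expand the product $U$ and bound the Chebyshev
coefficients of $g$ and of its second derivatives by $\sinh\norm\Psi_1$; see
also \cite[Section~5]{AMT24}. We observe that pointwise bounds suffice for the
Hessian, and that these follow from oddness by the mean value theorem. The
identities behind the oddness are in \cite{DMWL21}. The unitarity bound on
derivatives and the formula for the first derivative at $\Phi^0$ are in
\cite{WDL22}.

The other steps are condensed versions of known arguments, and we prove them in
full. Lemma~\ref{lem:qsp} is the one-sided layer stripping of \cite{GSLW19},
with uniqueness as in Haah \cite[Theorem~2]{Haah19}. Deducing symmetry from
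uniqueness by transposition is due to Dong, Meng, Whaley and Lin
\cite[Theorem~2]{DMWL21}; for Theorem~\ref{thm:unique} we only have to track a
sign. Theorem~\ref{thm:pairs} is a Fej\'er--Riesz factorization, as in
\cite[Lemma~4]{Haah19} and \cite{WDL22}.

Alexis, Mnatsakanyan and Thiele \cite{AMT24} identified QSP with the
$\mathrm{SU}(2)$ nonlinear Fourier transform studied by Tsai \cite{Tsai05}. They
remarked that the distance bounds of \cite{WDL22} reflect the nonlinear
Plancherel identity \cite[(3.14)--(3.16)]{AMT24}. Our proof of
Theorem~\ref{thm:distance} uses the mechanism behind that identity, namely that
an extreme coefficient equals a product of cosines. We read this off from
Lemma~\ref{lem:qsp} without introducing the transform. The maximum principle
then replaces the logarithmic integrals of \cite{AMT24,WDL22}. For the
algorithms that have grown out of this connection, see the survey \cite{Lin25}.

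\subsection{Discussion and open questions}

It is asked in \cite{WDL22} whether strong convexity near $\Phi^0$ can be proved
under a bound on $\norm f_\infty$ that does not depend on $d$. The following
supplement shows how far one can go with Euclidean balls. It is proved in
Appendix~\ref{sec:radius} and is not used elsewhere.

\begin{theorem}[Optimal order of the radius]\label{thm:radius}
\leavevmode
\begin{enumerate}
\item[(a)] If $\norm f_\infty\le\frac1{2\sqrt n}$ and
$\norm{\wt\Phi-\wt\Phi^0}_2\le\frac1{20\sqrt n}$, then the eigenvalues of
$\Hess F(\wt\Phi)$ lie in $[1,5]$.
\item[(b)] For any target $f$, if all eigenvalues of $\Hess F$ are at least
$\sigma>0$ on the closed ball of radius $\rho$ about $\wt\Phi^0$, then
$\rho\le\frac2{\sigma\sqrt n}$.
\end{enumerate}
\end{theorem}

By (a), Corollary~\ref{cor:gradient} and its proof remain valid with $n$
replaced by $\sqrt n$ both in the hypothesis and in the radius of $\cB$. By (b),
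the radius and the convexity constant cannot both be independent of $d$. We do
not know whether a region of another shape gives a convergence theorem
independent of $d$.

\section{Preliminaries}

\subsection{Chebyshev polynomials}

We write $T_j(\cos\theta)=\cos j\theta$ and
$U_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$. If $h=\sum_{j=0}^dh_jT_j$ is
real and has the parity of $d$, then
\begin{equation}\label{eq:parseval}
\norm h_T^2:=\frac1n\sum_{k=1}^nh(x_k)^2
=\frac1{2\pi}\int_0^{2\pi}h(\cos\theta)^2\,\mathrm d\theta
=h_0^2+\frac12\sum_{j\ge1}h_j^2 .
\end{equation}
Indeed, $h^2$ is a combination of the $T_{2m}$ with $0\le m\le d<2n$, and
$\sum_kT_{2m}(x_k)=\sin(m\pi)/(2\sin\frac{m\pi}{2n})=0$ for $0<m<2n$.

\subsection{Quantum signal processing}

In this subsection we allow $d=0$, in which case $Q=0$. For $(P,Q)\in\cP_d$, let
$p$ be the coefficient of $x^d$ in $P$ and $q$ that of $x^{d-1}$ in $Q$. For
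$d\ge1$, the coefficient of $x^{2d}$ in \eqref{eq:normal} gives $\abs p=\abs q$.

\begin{lemma}[Layer stripping]\label{lem:qsp}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\Phi\in\RR^{d+1}$ we have $U(\cdot,\Phi)=M(P,Q)$ with
$(P,Q)\in\cP_d$. If $d\ge1$, then
\begin{equation}\label{eq:top}
p=2^{d-1}c\,e^{\I(\phi_0+\phi_d)},\qquad q=2^{d-1}c\,e^{\I(\phi_0-\phi_d)},
\qquad c:=\prod_{j=1}^{d-1}\cos\phi_j .
\end{equation}
\item[(b)] If $(P,Q)\in\cP_d$ and $p\ne0$, then exactly one
$\Phi\in[-\frac\pi2,\frac\pi2)^{d+1}$ satisfies $U(\cdot,\Phi)=\pm M(P,Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are clear for $d=0$, and we use induction on $d$. The identity
$M(P,Q)=M(P_1,Q_1)\,We^{\I\phi Z}$ is equivalent to each of the two lines
\begin{align}
P&=e^{\I\phi}\bigl(xP_1-(1-x^2)Q_1\bigr),&
Q&=e^{-\I\phi}(P_1+xQ_1),\label{eq:up}\\
P_1&=e^{-\I\phi}xP+e^{\I\phi}(1-x^2)Q,&
Q_1&=e^{\I\phi}xQ-e^{-\I\phi}P.\label{eq:down}
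\end{align}
Each line switches the parities and preserves the determinant condition
\eqref{eq:normal}.

(a) Line \eqref{eq:up} maps $\cP_{d-1}$ into $\cP_d$, with
$p=e^{\I\phi}(p_1+q_1)$ and $q=e^{-\I\phi}(p_1+q_1)$. In particular
$p+q=2\cos\phi\,(p_1+q_1)$. Since $p+q=e^{\I\phi_0}$ when $d=0$, this gives
\eqref{eq:top}.

(b) Define $(P_1,Q_1)$ by \eqref{eq:down}. The coefficient of $x^{d+1}$ in $P_1$
is $e^{-\I\phi}p-e^{\I\phi}q$, and the coefficient of $x^d$ in $Q_1$ is its
negative. By parity, $(P_1,Q_1)\in\cP_{d-1}$ if and only if this number
vanishes. As $\abs p=\abs q\ne0$, that happens for exactly one
$\phi\in[-\frac\pi2,\frac\pi2)$, and by (a) this is the only possible value of
$\phi_d$. For this value, $p_1+q_1=e^{-\I\phi}p\ne0$ and
$\abs{q_1}\le\abs{p_1}$, so $p_1\ne0$. The induction hypothesis now gives the
existence and uniqueness of $\phi_0,\dots,\phi_{d-1}$.
\end{proof}

\section{Symmetric quantum signal processing}

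\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Take $\Phi$ from Lemma~\ref{lem:qsp}(b). All factors of $U$ are symmetric
matrices, so reversing $\Phi$ transposes $U$. Since $Q$ is real, $M(P,Q)$ equals
its transpose. By uniqueness, $\Phi$ is symmetric. It remains to fix the sign.

If $d$ is odd, then $D_d=[-\frac\pi2,\frac\pi2)^{d+1}$. By symmetry $c$ is a
square and $\phi_0=\phi_d$, so the coefficient $q$ in \eqref{eq:top} is
nonnegative. The assumption on $Q$ therefore forces the sign $+$.

If $d$ is even, then $U=\pm M(P,Q)$ has exactly two solutions in $D_d$: the
vector $\Phi$, and $\Phi$ with its middle entry shifted by $\pi$ modulo $2\pi$.
Both are symmetric, and they give opposite signs.
\end{proof}

\section{Global minimizers}

\subsection{Complementary polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\Pim$ and $Q$ be real polynomials that obey the degree bounds and parities
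of $\cP_d$. With $x=\frac{z+z^{-1}}2$, put
\begin{equation}\label{eq:a}
a(z)=\Pim(x)+\frac{z-z^{-1}}2\,Q(x)=\sum_ja_jz^j .
\end{equation}
Since $T_j(x)\pm\frac{z-z^{-1}}2U_{j-1}(x)=z^{\pm j}$, the map
$(\Pim,Q)\mapsto a$ is a bijection onto the real span $V$ of
$z^{-d},z^{-d+2},\dots,z^d$. With $P=f+\I\Pim$, the extreme coefficients are
\begin{equation}\label{eq:extreme}
a_{\pm d}=2^{-d}(\Im p\pm q),
\end{equation}
and \eqref{eq:normal} becomes
\begin{equation}\label{eq:factor}
a(z)\,a(z^{-1})=\fF(z).
\end{equation}
The coefficient of $z^{2d}$ in \eqref{eq:factor} gives $a_da_{-d}<0$. Hence
$q=2^{d-1}(a_d-a_{-d})$ is nonzero and has the sign of $a_d$. So the admissible
pairs correspond to the solutions $a\in V$ of \eqref{eq:factor} with $a_d>0$.

For such a solution, $z^da(z)$ is a real even polynomial of degree $2d$ with
nonzero constant term. By \eqref{eq:factor} its roots form an admissible
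multiset, and $a=\sqrt\alpha\,e$ with $\alpha=a_d^2$. Conversely, an admissible
multiset gives $e\in V$, and the polynomials $z^{2d}e(z)e(z^{-1})$ and
$z^{2d}\fF(z)$ have the same roots. Thus $\fF(z)=\alpha\,e(z)e(z^{-1})$, and
$z=1$ shows $\alpha>0$. So $a=\sqrt\alpha\,e$ is a solution with $a_d>0$.
Solving \eqref{eq:a} for $\Pim$ and $Q$ gives \eqref{eq:pairs}.

The last assertion holds because $\fF$ has real coefficients, is invariant under
$z\mapsto-z$ and $z\mapsto z^{-1}$, and is positive on the unit circle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bijection}]
By Theorem~\ref{thm:unique}, each listed pair comes from exactly one
$\Phi\in D_d$, which is symmetric and has $F=0$. Such pairs exist by
Theorem~\ref{thm:pairs}, so $\min F=0$. Conversely, let $\Phi$ be a symmetric
minimizer and write $U(\cdot,\Phi)=M(P,Q)$. This matrix is symmetric, so $Q$ is
real. By \eqref{eq:parseval}, $\Re P=f$, so $\abs q=\abs p\ne0$. For odd $d$,
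\eqref{eq:top} gives $q>0$. Hence $(P,Q)$ is a listed pair.
\end{proof}

\subsection{Maximal solution}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
Put $\Psi=(\psi_0,\dots,\psi_d)=\Phi^*-\Phi^0$, and let $a$ be the Laurent
polynomial \eqref{eq:a} of the maximal solution. By \eqref{eq:top},
$q=2^{d-1}c$ and $\Im p=2^{d-1}c\cos2\psi_0$. So $c>0$, and \eqref{eq:extreme}
gives
\[
a_d=c\cos^2\psi_0=\prod_{j=0}^d\cos\psi_j,\qquad a_{-d}=-c\sin^2\psi_0 .
\]
We first check that $\abs{\psi_j}<\frac\pi2$ for all $j$. On $D_d$ at most one
factor of $c$ can be negative, so $c>0$ makes them all positive. This settles
$0<j<d$. For the two ends, $\tan^2\psi_0=\abs{a_{-d}/a_d}=\prod_i\abs{r_i}<1$
and $\psi_0\in[-\frac{3\pi}4,\frac\pi4)$, so
$\abs{\psi_d}=\abs{\psi_0}<\frac\pi4$.

The polynomial $h(z)=z^da(z^{-1})=a_d\prod_i(1-r_iz)$ has no zero in the closed
unit disc. On the unit circle, $\abs h^2=\fF\ge1-\norm f_\infty^2$. The maximum
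principle for $1/h$ gives the last step in
\[
1+\norm\Psi_2^2\le\prod_{j=0}^d(1+\tan^2\psi_j)=\frac1{h(0)^2}
\le\frac1{1-\norm f_\infty^2}.\qedhere
\]
\end{proof}

\section{Local strong convexity}\label{sec:convex}

\subsection{Bounding the Hessian matrix}

Of the preceding sections, this subsection uses only \eqref{eq:parseval}. Fix
$x\in[-1,1]$. For $\Psi\in\RR^{d+1}$ put
\[
G(\Psi)=g(x,\Phi^0+\Psi)=-\Im\corner{U(x,\Psi)},
\]
and let $\partial_u$ denote the derivative in the direction $u\in\RR^{d+1}$.

\begin{lemma}\label{lem:odd}
The function $G$ is odd. For all $k\ge0$,
\[
\abs{\partial_{u_1}\cdots\partial_{u_k}G(\Psi)}\le
\norm{u_1}_1\cdots\norm{u_k}_1,
\]
and for even $k$ the same holds with the right side multiplied by
$\norm\Psi_1$.
\end{lemma}

\begin{proof}
Since $Z\overline WZ=W$, we have $U(x,-\Psi)=Z\,\overline{U(x,\Psi)}\,Z$, so $G$
is odd. Differentiating in a coordinate inserts a factor $\I Z$ into the product
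$U$. Hence every partial derivative of $U$ is unitary, which gives the first
bound. A derivative of $G$ of even order is odd, so it vanishes at $0$. The mean
value theorem on the segment from $0$ to $\Psi$, with the first bound for
$k+1$, gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\Psi=\Phi-\Phi^0$, and let $v$ be symmetric with $\norm{\wt v}_2=1$. Then
\[
s:=\norm\Psi_1\le2\sqrt n\,\rho,\qquad w:=\norm v_1\le2\sqrt n .
\]
The number $\frac12\wt v^{\top}\Hess F(\wt\Phi)\,\wt v$ is the mean over the
nodes $x=x_k$ of
\begin{equation}\label{eq:second}
\bigl(\partial_vG(\Psi)\bigr)^2+\bigl(G(\Psi)-f(x)\bigr)\,\partial_v^2G(\Psi).
\end{equation}
By Lemma~\ref{lem:odd}, the second term has modulus at most
$(s+\norm f_\infty)\,sw^2$. For the first term, the same lemma gives
\[
\Bigl|\bigl(\partial_vG(\Psi)\bigr)^2-\bigl(\partial_vG(0)\bigr)^2\Bigr|
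\le\int_0^12\,\abs{\partial_vG(t\Psi)}\,
\abs{(\partial_\Psi\partial_vG)(t\Psi)}\,\mathrm dt
\le\int_0^12w\cdot ts^2w\,\mathrm dt=s^2w^2 .
\]
So \eqref{eq:second} differs from $(\partial_vG(0))^2$ by at most
$(2s^2+s\norm f_\infty)\,w^2\le\delta/2$.

Finally, $WZ=ZW^{-1}$ and $\corner{W^m}=T_{\abs m}(x)$, so
\[
\partial_vG(0)=-\sum_{j=0}^dv_j\Im\corner{W^j(\I Z)W^{d-j}}
=-2\sum_{j<d/2}v_jT_{d-2j}(x)-v_{d/2},
\]
where the last term is absent for odd $d$. By \eqref{eq:parseval}, the mean of
$(\partial_vG(0))^2$ is $2\sum_{j<d/2}v_j^2+v_{d/2}^2\in[1,2]$. This proves the
first claim. If $\rho\le\frac1{20n}$ and $\norm f_\infty\le n^{-1/2}$, then
$\delta\le\frac4{25}+\frac45<1$.
\end{proof}

\subsection{Projected gradient method}

\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
Theorem~\ref{thm:distance} gives
$\norm{\wt\Phi^*-\wt\Phi^0}_2\le(441n^2-1)^{-1/2}\le\frac1{20n}$, so
$\wt\Phi^*\in\cB$. By Theorem~\ref{thm:convex}, the Jacobian
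$I-\frac4{25}\Hess F$ of the gradient step has norm at most $\frac{21}{25}$ on
the convex set $\cB$. The projection $\Pi$ does not increase distances. Thus one
iteration is a contraction of $\cB$ with ratio $\frac{21}{25}$. It fixes
$\wt\Phi^*$ because $\nabla F(\wt\Phi^*)=0$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:radius}}\label{sec:radius}

We keep the notation of Section~\ref{sec:convex}. We now regard $G$ and its
derivatives as polynomials in $x=\cos\theta$, to which \eqref{eq:parseval}
applies. Part (a) is an $L^2$ variant of the expansions in \cite{DLNW24,AMT24}.

\begin{proof}[Proof of (a)]
Let $G_k$ be the $k$-th differential of $G$ at $0$. It vanishes for even $k$.
For odd $k$ and $j_1\le\dots\le j_k$, the corresponding partial derivative of
$U$ at $0$ is
\[
W^{j_1}(\I Z)W^{j_2-j_1}\cdots(\I Z)W^{d-j_k}=(\I Z)^kW^m,\qquad
m=d-2(j_k-j_{k-1}+\dots+j_1).
\]
So that of $G$ is $\pm\cos m\theta$, with a sign depending only on $k$. Now fix
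$k-1$ indices and let the remaining index $j$ run over $\{0,\dots,d\}$. The
fixed indices cut this range into at most $k$ intervals, on each of which
$m=m(j)$ is strictly monotone. Hence $m(j)$ takes each value at most $k$ times.
By Parseval's identity and the Cauchy--Schwarz inequality,
$\sum_ju_je^{\I m(j)\theta}$ has mean square modulus at most $k\norm u_2^2$.
Taking real parts and summing over the fixed indices gives
\[
\norm{G_k(u,u^{(2)},\dots,u^{(k)})}_T
\le\sqrt k\,\norm u_2\,\norm{u^{(2)}}_1\cdots\norm{u^{(k)}}_1 .
\]
By assumption $s\le\frac1{10}$ and $\norm\Psi_2\le\frac{\sqrt2}{20\sqrt n}$.
Also $\norm v_2\le\sqrt2$ and $w\le2\sqrt n$. The Taylor series of the entire
function $G$ now gives, with all sums over odd $k$,
\begin{align*}
\norm{G(\Psi)}_T
&\le\norm\Psi_2\sum_{k\ge1}\frac{\sqrt k\,s^{k-1}}{k!}
\le(1+s^2)\norm\Psi_2\le\frac{0.072}{\sqrt n},\\
\norm{\partial_vG(\Psi)-\partial_vG(0)}_T
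&\le\norm v_2\sum_{k\ge3}\frac{\sqrt k\,s^{k-1}}{(k-1)!}
\le s^2\norm v_2\le0.015,\\
\norm{\partial_v^2G(\Psi)}_T
&\le w\norm v_2\sum_{k\ge3}\frac{\sqrt k\,s^{k-2}}{(k-2)!}
\le2sw\norm v_2\le0.57\sqrt n .
\end{align*}
Since $\norm{\partial_vG(0)}_T\in[1,\sqrt2]$, the first term of
\eqref{eq:second} has mean in $[0.97,2.05]$. By the Cauchy--Schwarz inequality,
the mean of the second term has modulus at most $(0.072+0.5)\cdot0.57<0.33$. So
the mean of \eqref{eq:second} lies in $[\frac12,\frac52]$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\Psi=(\psi,\dots,\psi)$ with $\psi=\rho/\sqrt n$, so that
$\norm{\wt\Psi}_2=\rho$. The matrix $R=e^{\I\psi Z}W$ has determinant $1$ and
trace $2y$, where $y=x\cos\psi$. By the Cayley--Hamilton theorem and the
Chebyshev recurrence,
\[
U(x,\Psi)=R^{d+1}W^{-1}=U_d(y)\,e^{\I\psi Z}-U_{d-1}(y)\,W^{-1}.
\]
Thus $G(\Psi)=-U_d(y)\sin\psi$, which vanishes if $\sin\psi=0$. Otherwise
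$U_d(y)^2\le1/(1-y^2)$ gives
\[
\norm{G(\Psi)}_T^2\le\frac1{2\pi}\int_0^{2\pi}
\frac{\sin^2\psi}{1-\cos^2\psi\cos^2\theta}\,\mathrm d\theta=\abs{\sin\psi}.
\]
In either case, strong convexity and the oddness of $G$ yield
\[
\sigma\rho^2\le F(\wt\Phi^0+\wt\Psi)+F(\wt\Phi^0-\wt\Psi)-2F(\wt\Phi^0)
=2\norm{G(\Psi)}_T^2\le\frac{2\rho}{\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
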